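# Partition polytopes over 1-dimensional points with arbitrary signs and variable shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convex hull of the vectors of part-sums obtained by splitting $n$ real numbers into $p$ nonempty parts of variable sizes. The admissible size vectors are the integer points of an integral base polytope; lower and upper bounds on the sizes are a special case. For numbers of arbitrary signs we give an explicit characterizing system of linear inequalities, each with at most three distinct coefficients, and we determine exactly when its 0–1 inequalities suffice. When the numbers are distinct and nonzero, every inequality of the system defines a facet, and we obtain a combinatorial representation of the face lattice. We also identify all sets of size vectors for which the system is exact for every choice of the numbers.

**Key words.** partitions – polytopes – bounded shapes – submodular functions – facets

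## 1. Introduction

In a sum-partition problem, items carrying numerical attributes are distributed among $p$ parts, and a distribution is judged by the totals that the parts receive. Such problems occur in clustering, inventory grouping and system assembly; see [11]. We consider items with one attribute each. So, real numbers $\theta^1\le\dots\le\theta^n$ are given, and a partition $\pi$ of their indices has a vector $\theta_\pi\in R^p$ of part-sums and a vector of part-sizes, called its *shape*. For a set $\Gamma$ of shapes, the *partition polytope* $P^\Gamma$ is the convex hull of the $\theta_\pi$'s with shape in $\Gamma$. We seek the inequalities that define it.

Gao, Hwang, Li and Rothblum [6, Theorem 1], extending a theorem of Rado [13], solved this problem for a single shape. The polytope is then defined by one equation and by lower bounds on the sums $x(I)=\sum_{j\in I}x_j$, and its vertices come from the consecutive partitions. Later work considered *bounded shapes*, where each part-size lies in a prescribed interval. A description of the same type holds there when the $\theta^i$'s have one sign; see [10, 11]. For arbitrary signs, Hwang, Liao and Chen [7] showed that the best lower bounds on the $x(I)$'s still form a supermodular function. But these bounds need not define the polytope, even when the parts are merely required to be nonempty (Example 1). Nor can the signs be removed by adding a constant to the $\theta^i$'s: this translates a single-shape polytope, but deforms one with variable shapes.

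The available results for arbitrary signs, which extend to vector attributes, include characterizations and enumeration of vertices [1, 8, 9], a study of edges [2], and a representation as a projection of an assignment polytope in $np$ variables [8]. We know of no earlier description by inequalities in $R^p$ for bounded shapes and arbitrary signs.

Our main result (Theorem 1) gives such a description. It holds for all real $\theta^i$'s and for every *polymatroidal* set of shapes, that is, the set of integer points of an integral base polytope. Only one new family of inequalities is needed. They have the form

$$\frac{x(I)-(\theta^1+\dots+\theta^u)}{\theta^u}+\frac{x(J)-(\theta^{n+1-v}+\dots+\theta^n)}{\theta^{n+1-v}}\le -1,$$

where $I$ and $J$ are disjoint, $\theta^u<0<\theta^{n+1-v}$, and $u+v-1$ is the largest total size allowed for the parts in $I\cup J$. Theorem 2 tells exactly when this family can be omitted. Together, the two theorems contain [6, Theorem 1] and the one-sign case.

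A second group of results (Theorems 3–5) concerns the faces, for polymatroidal shapes and distinct nonzero $\theta^i$'s. We represent the face lattice combinatorially, identify the vertices, and show that no inequality of the system is redundant. There can be about $3^pn/4$ facets, against $2^p-2$ for a single shape. We do not determine the face lattice when ties or zeros occur; for a single shape this was done in [6].

A third result (Theorem 6) is a converse. Among the sets of shapes that contain all integer points of their convex hull, the polymatroidal ones are the only ones for which the system is exact for all $\theta^i$'s.

Section 2 collects notation and the results of Edmonds [3] and Frank [4] on which we rely. The main results appear in Section 3, their algorithmic consequences in Section 4, and all proofs in Section 5.

## 2. Preliminaries: shapes and base polytopes

Let $n\ge p\ge2$, $N=\{1,\dots,n\}$ and $[p]=\{1,\dots,p\}$. We write $\bar I=[p]\setminus I$, and $e^j$ is the $j$-th unit vector. Among $\theta^1\le\dots\le\theta^n$, let $m$ be negative and $q$ positive. We call $\theta$ *generic* if the $\theta^i$'s are distinct and nonzero.

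Let $T$ be the continuous function on $[0,n]$ with $T(0)=0$ and slope $\theta^i$ on $[i-1,i]$, and let $T^*(s)=T(n)-T(n-s)$. The sum of any $s$ of the $\theta^i$'s lies between $T(s)$ and $T^*(s)$. The function $T$ is convex, strictly decreasing on $[0,m]$ and nondecreasing on $[m,n]$. The function $T^*$ is concave, strictly increasing on $[0,q]$ and nonincreasing on $[q,n]$.

A *partition* $\pi=(\pi_1,\dots,\pi_p)$ of $N$ has nonempty parts, so a *shape* is a vector of $p$ positive integers with sum $n$. We put $(\theta_\pi)_j=\sum_{i\in\pi_j}\theta^i$ and $\pi(I)=\bigcup_{j\in I}\pi_j$. For a nonempty set $\Gamma$ of shapes, a *$\Gamma$-partition* is a partition with shape in $\Gamma$, and

$$\rho(I)=\max_{y\in\Gamma}y(I),\qquad \mu(I)=\min_{y\in\Gamma}y(I)=n-\rho(\bar I).$$

Both functions are nondecreasing.

A *chain* $\mathcal I=(I_1,\dots,I_k)$, with $k\ge0$, satisfies $\emptyset=I_0\subset I_1\subset\dots\subset I_k\subset I_{k+1}=[p]$, the inclusions being strict. Its *blocks* are the sets $C_t=I_t\setminus I_{t-1}$, and it is *full* if $k=p-1$. A partition is *aligned* with $\mathcal I$ if each $\pi(I_t)$ is an initial segment of $N$. It is *consecutive* if it is aligned with a full chain. A shape and a full chain determine one consecutive partition $\pi$, and $\pi(I)$ is then an initial segment only for $I\in\{I_0,\dots,I_p\}$.

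A function $f$ on the subsets of $[p]$ is *submodular* if $f(I)+f(J)\ge f(I\cup J)+f(I\cap J)$ for all $I,J$, and *supermodular* if $-f$ is submodular. When $f(\emptyset)=0$, put

$$B(f)=\{y\in R^p: y([p])=f([p]),\ y(I)\le f(I)\text{ for all }I\}.$$

For submodular $f$ this is a *base polytope*, called *integral* if $f$ is integer-valued. The following facts are standard; see [5, 14]. The greedy and intersection theorems in (a)–(c) are due to Edmonds [3]. Part (d) is Frank's sandwich theorem [4], with the separating vector raised to a base.

**Proposition 1.** *Let $f$ and $f'$ be submodular and vanish at $\emptyset$.*

*(a) The vertices of $B(f)$ are the vectors defined by $y(I_t)=f(I_t)$, $t=1,\dots,p$, for the full chains.*

*(b) A point $y\in B(f)$ maximizes $\lambda^Ty$ over $B(f)$ if and only if $y(R)=f(R)$ for every upper level set $R=\{j:\lambda_j\ge\tau\}$ of $\lambda$.*

*(c) $B(f)+B(f')=B(f+f')$. If $f$ and $f'$ are integer-valued, all vertices of $B(f)\cap B(f')$ are integer vectors.*

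*(d) If $g$ is supermodular, $g(\emptyset)=0$ and $g\le f$, then some $y\in B(f)$ has $y(I)\ge g(I)$ for all $I$.*

We write $B=B(\rho)$ and call $\Gamma$ *polymatroidal* if $\rho$ is submodular and $\Gamma=B\cap Z^p$. These are the M-convex sets of shapes in the terminology of [12]. For integer vectors $1\le L\le U$ with $L([p])\le n\le U([p])$, the set of *bounded shapes* $\{y:L\le y\le U\}$ is polymatroidal, with

$$\rho(I)=\min\{U(I),\,n-L(\bar I)\}.\tag{1}$$

More generally, one may impose feasible integer lower and upper bounds on $y(I)$ for the sets $I$ of a laminar family.

## 3. Statement of main results

Except in Theorem 6, $\Gamma$ is polymatroidal and $P=P^\Gamma$. Put

$$\theta_*(I)=\min\{T(s):\mu(I)\le s\le\rho(I)\},\qquad m_I=\min\{m,\rho(I)\},\qquad q_I=\min\{q,\rho(I)\}.$$

For $1\le u\le m$ and $1\le v\le q$, define the affine functions

$$\alpha_u(\xi)=u+\frac{\xi-T(u)}{\theta^u},\qquad \beta_v(\xi)=v+\frac{\xi-T^*(v)}{\theta^{n+1-v}}.$$

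Each is a lower bound on the number of items needed to form the sum $\xi$ (Lemma 3). A *window* is a quadruple $(I,J,u,v)$, with disjoint $I,J\subseteq[p]$ and integers $u,v$, such that

$$1\le u\le m_I,\qquad 1\le v\le q_J,\qquad u+v=\rho(I\cup J)+1.$$

We consider the system

$$x([p])=T(n),\tag{2}$$

$$x(I)\ge\theta_*(I)\quad\text{for each }\emptyset\subset I\subset[p],\tag{3}$$

$$\alpha_u(x(I))+\beta_v(x(J))\le\rho(I\cup J)\quad\text{for each window }(I,J,u,v).\tag{4}$$

**Theorem 1 (Representation of Partition Polytopes).** *For every polymatroidal $\Gamma$ and all real $\theta^1\le\dots\le\theta^n$, the polytope $P$ is the solution set of (2)–(4).*

The proof of Theorem 1 remains valid if empty parts are allowed.

**Corollary 1 (Bounded Shapes).** *For bounded shapes, $P$ is the solution set of (2)–(4), where $\rho$ is given by (1) and the windows are the quadruples with disjoint $I,J$ and*

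$$L(I)<u\le\min\{m,U(I)\},\quad L(J)<v\le\min\{q,U(J)\},\quad u+v=n+1-L(\overline{I\cup J}).$$

*Example 1.* Let $p=3$ and $\theta=(-2,-1,1,2)$, and admit all shapes. Then (2)–(3) state that $x_1+x_2+x_3=0$ and $-3\le x_j\le3$. The windows are $(\{i\},\{j\},2,2)$ for $i\ne j$, and they give $x_j-x_i\le5$. Thus $(-3,0,3)$ satisfies (2)–(3) but is not in $P$. The polytope is a 12-gon, whose vertices are the permutations of $(-3,1,2)$ and $(-2,-1,3)$. □

**Theorem 2 (Sufficiency of the 0–1 Inequalities).** *For arbitrary $\theta$, the following are equivalent:*

*(a) $P$ is the solution set of (2)–(3),*

*(b) $P$ is a base polytope,*

*(c) $m_I+q_J\le\rho(I\cup J)$ for all disjoint $I$ and $J$, and*

*(d) there are no windows.*

*When they hold, the vertices of $P$ are the vectors defined by $x(I_t)=\theta_*(I_t)$, $t=1,\dots,p$, for the full chains.*

Condition (c) holds if $m=0$ or $q=0$. It also holds for a single shape, where $\rho$ is additive; the vectors in the last assertion are then the $\theta_\pi$'s of the consecutive partitions. This is [6, Theorem 1].

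We turn to the faces. For a single shape and distinct $\theta^i$'s they correspond to chains [6, Corollary 2]. With variable shapes, the sizes along the chain must be recorded as well.

A *peeling* of a chain $\mathcal I=(I_1,\dots,I_k)$ removes its blocks in steps, for as long as at least two blocks remain. Each step removes the first remaining block, the last one, or both. The union of the blocks removed so far is called a *peeled set*. Suppose that, at the end, $C_1,\dots,C_a$ have been removed from the front and $C_{b+1},\dots,C_{k+1}$ from the back, so that $b\in\{a,a+1\}$. An index $t\in\{1,\dots,k\}$ is *left* if $t\le a$ and *right* if $t\ge b$. Every index is left or right, and it is both only when $t=a=b$.

Write $s(y)=(y(I_1),\dots,y(I_k))$. A *cell* of $\mathcal I$ is a nonempty set of the form

$$S=\{s(y):\ y\in\Gamma,\ \ y(I_t)\in E_t\text{ for all }t,\ \ y(R)=\rho(R)\text{ for all peeled sets }R\},\tag{5}$$

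for some peeling and some sets $E_1,\dots,E_k$. Each $E_t$ must consist of one integer or two consecutive integers, with $E_t\subseteq[0,m]$ if $t$ is left and $E_t\subseteq[m,n]$ if $t$ is right. Let $\Pi(\mathcal I,S)$ be the set of $\Gamma$-partitions that are aligned with $\mathcal I$ and whose shape $y$ has $s(y)\in S$. Put $F(\mathcal I,S)=\operatorname{conv}\{\theta_\pi:\pi\in\Pi(\mathcal I,S)\}$.

**Theorem 3 (Representation of Faces).** *Let $\theta$ be generic. The map $(\mathcal I,S)\mapsto F(\mathcal I,S)$ is a bijection from the pairs of a chain and one of its cells onto the nonempty faces of $P$. Further:*

*(a) a $\Gamma$-partition $\pi$ has $\theta_\pi\in F(\mathcal I,S)$ if and only if $\pi\in\Pi(\mathcal I,S)$,*

*(b) $F(\mathcal I',S')\subseteq F(\mathcal I,S)$ if and only if $\mathcal I$ is a subchain of $\mathcal I'$ and each vector of $S'$, restricted to the coordinates of $\mathcal I$, lies in $S$, and*

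*(c) $\dim F(\mathcal I,S)=p-1-k+\dim\operatorname{aff}S$, where $k$ is the length of $\mathcal I$.*

*In particular, $\dim P=p-1$, and the face lattice depends only on $\Gamma$ and $m$.*

A consecutive $\Gamma$-partition with shape $y$ is *peelable* if its full chain has a peeling such that $y(R)=\rho(R)$ for all peeled sets $R$, $y(I_t)\le m$ for left $t$, and $y(I_t)\ge m$ for right $t$. For generic $\theta$ this says that negative parts are removed from the front and positive parts from the back, and that after each step the removed parts hold as many items as $\Gamma$ permits.

**Theorem 4 (Vertices).**

*(a) For generic $\theta$, the map $\pi\mapsto\theta_\pi$ is a bijection from the peelable partitions onto the vertices of $P$.*

*(b) For arbitrary $\theta$, $P=\operatorname{conv}\{\theta_\pi:\pi\text{ is peelable}\}$.*

*(c) For fixed $p\ge3$, there are $O(n^{\lfloor(p-1)/2\rfloor})$ peelable partitions, and $O(n)$ for bounded shapes. Both orders are attained by the number of vertices of suitable polytopes $P$.*

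For bounded shapes, the linear upper bound can also be derived from the vertex conditions of Barnes, Hoffman and Rothblum [1].

**Theorem 5 (Facets).**

*(a) For generic $\theta$, the inequalities (3)–(4) define pairwise distinct facets of $P$.*

*(b) For arbitrary $\theta$, the number of windows is*

$$W=\sum_{I\cap J=\emptyset}\max\{0,\ m_I+q_J-\rho(I\cup J)\}\ \le\ \frac n4\,(3^p-3\cdot2^p+3).$$

*(c) For $n$ a multiple of $4p$, there are bounded shapes and generic $\theta$ that attain this bound when $p=3$, and attain it within a factor $1-o(1)$ as $p\to\infty$.*

So a generic $P$ has exactly $2^p-2+W$ facets. The normal of a facet of type (4) records the ratio $\theta^u/\theta^{n+1-v}$. Hence, when windows exist, the normal fan depends on the values of the $\theta^i$'s, although the face lattice does not. For a single shape and distinct $\theta^i$'s neither does [6, Corollary 2].

The system (2)–(4) makes sense for any set of shapes. The next theorem shows how far it reaches.

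**Theorem 6 (Sets of Shapes for which the System is Exact).** *Let $\Gamma$ be any nonempty set of shapes. The following are equivalent:*

*(a) $P^\Gamma$ is the solution set of (2)–(4) for every $\theta$,*

*(b) $\rho$ is submodular, and $\Gamma$ contains every integer point of $B$ that maximizes over $B$ a linear function in which no value occurs as a coefficient three times.*

*In particular, if $\Gamma$ contains all integer points of $\operatorname{conv}\Gamma$, then (a) holds if and only if $\Gamma$ is polymatroidal.*

## 4. Optimal partitions and attainable totals

Suppose that $n$ assets and liabilities are to be divided among $p$ units, subject to polymatroidal limits on the numbers of items that the units hold. Any convex function of the totals is maximized at a peelable partition, by Theorem 4(b). For fixed $p\ge3$ this leaves $O(n^{\lfloor(p-1)/2\rfloor})$ candidates, whereas the number of consecutive partitions can be of order $n^{p-1}$.

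If the division may be randomized, $P$ is the set of attainable vectors of expected totals. Membership in $P$ can be decided without listing (3)–(4). Let $\alpha:[T(m),0]\to[0,m]$ be the inverse of $T$ on $[0,m]$, and let $\beta:[0,T^*(q)]\to[0,q]$ be the inverse of $T^*$ on $[0,q]$. These functions are convex and vanish at $0$. The function $\alpha$ is decreasing and equals $\alpha_u$ on $[T(u),T(u-1)]$. The function $\beta$ is increasing and equals $\beta_v$ on $[T^*(v-1),T^*(v)]$. For $x\in R^p$ put $I_x=\{j:x_j<0\}$ and $J_x=\{j:x_j>0\}$. If

$$x(I_x)\ge T(m)\quad\text{and}\quad x(J_x)\le T^*(q),\tag{6}$$

we may define

$$g_x(A)=\alpha(x(A\cap I_x))+\beta(x(A\cap J_x))\qquad(A\subseteq[p]).$$

Each of the two terms is a convex function of an additive set function whose weights have one sign. Hence $g_x$ is supermodular.

**Theorem 7 (Membership).** *Let $\Gamma$ be polymatroidal and $\theta$ arbitrary.*

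*(a) A vector $x$ is in $P$ if and only if it satisfies (2), (6) and $g_x\le\rho$. Thus one minimization of the submodular function $\rho-g_x$ decides membership.*

*(b) For bounded shapes, once $T(0),\dots,T(n)$ are tabulated, membership can be decided with $O(p\log n)$ arithmetic operations and comparisons.*

## 5. Proofs

Unless stated otherwise, $\Gamma$ is polymatroidal. The first lemma is a standard consequence of the intersection theorem.

**Lemma 1.** *For a chain $\mathcal I$ and integers $a_t\le b_t$, all vertices of $\{y\in B:a_t\le y(I_t)\le b_t\text{ for all }t\}$ are integer vectors. In particular, $y(I)$ takes every integer value in $[\mu(I),\rho(I)]$ on $\Gamma$.*

*Proof.* Extend $\mathcal I$ to a full chain, using the bounds $0$ and $n$ for the new sets, and relabel so that $I_t=\{1,\dots,t\}$. The vectors with sum $n$ that obey the bounds form the Minkowski sum

$$ne^p+\sum_{t=1}^{p-1}[a_t,b_t]\,(e^t-e^{t+1}).$$

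Every summand is an integral base polytope. Both parts of Proposition 1(c) now give the first assertion. For the second, take the chain $(I)$ and $a_1=b_1$. □

Let $c\in R^p$ have the distinct values $\gamma_1>\dots>\gamma_{k+1}$. Associate with $c$ the chain $I_t=\{j:c_j\ge\gamma_t\}$ and the weights $w_t=\gamma_t-\gamma_{t+1}>0$, for $t=1,\dots,k$. Every chain with every choice of positive weights arises in this way. For $x$ satisfying (2),

$$c^Tx=\gamma_{k+1}T(n)+\sum_{t=1}^kw_t\,x(I_t).\tag{7}$$

Put $\Phi(y)=\sum_{t=1}^kw_tT(y(I_t))$.

**Lemma 2.** *(a) For any nonempty set $\Gamma$ of shapes, $\min_{x\in P^\Gamma}c^Tx=\gamma_{k+1}T(n)+\min_\Gamma\Phi$. If the $\theta^i$'s are distinct, a $\Gamma$-partition attains this minimum if and only if it is aligned with the chain of $c$ and its shape minimizes $\Phi$ over $\Gamma$.*

*(b) For polymatroidal $\Gamma$, $\min_\Gamma\Phi=\min_B\Phi$.*

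*Proof.* (a) A partition with shape $y$ has $\theta_\pi(I_t)\ge T(y(I_t))$. Equality holds if $\pi(I_t)$ is an initial segment and, for distinct $\theta^i$'s, only then. Every shape has an aligned partition, so the assertions follow from (7).

(b) Let $y\in B$. The polytope of those $y'\in B$ with $\lfloor y(I_t)\rfloor\le y'(I_t)\le\lceil y(I_t)\rceil$ for all $t$ contains $y$, and $\Phi$ is affine on it. So one of its vertices $y'$ has $\Phi(y')\le\Phi(y)$. By Lemma 1, $y'\in\Gamma$. □

**Lemma 3.** *Let $D\subseteq N$ and $\xi=\sum_{i\in D}\theta^i$. Then $\alpha_u(\xi)\le|D|$ and $\beta_v(\xi)\le|D|$. For generic $\theta$, the first inequality is tight exactly when $D$ consists of the first $u-1$ or $u$ elements of $N$, and the second exactly when $D$ consists of the last $v-1$ or $v$ elements.*

*Proof.* By convexity,

$$\xi\ge T(|D|)\ge T(u)+\theta^u(|D|-u).$$

Dividing by $\theta^u<0$ gives $\alpha_u(\xi)\le|D|$. For generic $\theta$, the first step is tight only for initial segments, and the second only for $|D|\in\{u-1,u\}$. The assertions about $\beta_v$ follow in the same way from $\xi\le T^*(|D|)\le T^*(v)+\theta^{n+1-v}(|D|-v)$. □

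The next lemma reduces membership in $P$ to finding a suitable fractional shape.

**Lemma 4.** *If $x$ satisfies (2), $y\in B$, and $x(A)\ge T(y(A))$ for all $A\subseteq[p]$, then $x\in P$.*

*Proof.* For every $c$, (7) and Lemma 2 give

$$c^Tx\ge\gamma_{k+1}T(n)+\Phi(y)\ge\min_{x'\in P}c^Tx'.$$

So no hyperplane separates $x$ from $P$. □

*Proof of Theorems 1 and 7(a).* We show that the following are equivalent: (i) $x\in P$; (ii) $x$ satisfies (2)–(4); (iii) $x$ satisfies (2), (6) and $g_x\le\rho$.

(i) ⇒ (ii): It suffices to consider $x=\theta_\pi$, where $\pi$ has shape $y\in\Gamma$. Then (2) is clear, and $x(I)\ge T(y(I))\ge\theta_*(I)$. By Lemma 3, the left side of (4) is at most $y(I)+y(J)\le\rho(I\cup J)$.

(ii) ⇒ (iii): Given (2), inequality (3) holds also for $\emptyset$ and $[p]$. Hence, for all $I$ and $J$,

$$x(I)\ge\theta_*(I)\ge T(m_I),\qquad x(J)\le T(n)-\theta_*(\bar J)=\max_{\mu(J)\le s\le\rho(J)}T^*(s)\le T^*(q_J).\tag{8}$$

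This implies (6). Fix $A\subseteq[p]$ and put

$$I=A\cap I_x,\quad J=A\cap J_x,\quad \sigma=\alpha(x(I)),\quad \tau=\beta(x(J)),\quad r=\rho(I\cup J).$$

By (8), $\sigma\le m_I$ and $\tau\le q_J$. As $r\le\rho(A)$, it suffices to prove that $\sigma+\tau\le r$.

Suppose that $\sigma+\tau>r$. Since $\tau\le q_J\le r$, we have $\sigma>0$. Put $u=\lceil\sigma\rceil$ and $v=r+1-u$. Then $1\le u\le m_I\le r$, so $v\ge1$. Also,

$$v-1=r-u\le r-\sigma<\tau\le q_J,$$

so $v\le q_J$. Thus $(I,J,u,v)$ is a window, and $\alpha_u(x(I))=\sigma$.

If $\tau\le v$, then $\tau\in(v-1,v]$ and $\beta_v(x(J))=\tau$, so the left side of (4) equals $\sigma+\tau>r$. If $\tau>v$, then $x(J)>T^*(v)$ and $\beta_v(x(J))>v$, so the left side exceeds $\sigma+v>u-1+v=r$. In both cases (4) is violated, a contradiction.

(iii) ⇒ (i): As $g_x$ is supermodular, Proposition 1(d) provides $y\in B$ with $y(A)\ge g_x(A)$ for all $A$. We verify the hypothesis of Lemma 4 for a given set $A$.

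Suppose first that $y(A)\le m$. Then $\sigma=\alpha(x(A\cap I_x))$ satisfies $\sigma\le g_x(A)\le y(A)\le m$. As $T$ decreases on $[0,m]$,

$$x(A)\ge x(A\cap I_x)=T(\sigma)\ge T(y(A)).$$

Suppose next that $y(A)>m$. Then $\tau=\beta(x(\bar A\cap J_x))$ satisfies $\tau\le g_x(\bar A)\le y(\bar A)$, so $n-\tau\ge y(A)>m$. As $T$ is nondecreasing on $[m,n]$,

$$x(A)=T(n)-x(\bar A)\ge T(n)-x(\bar A\cap J_x)=T(n)-T^*(\tau)=T(n-\tau)\ge T(y(A)).$$

Lemma 4 now shows that $x\in P$. □

*Proof of Corollary 1.* Put $K=\overline{I\cup J}$. Both the definition of a window and the conditions of the corollary imply $U(I\cup J)\ge u+v$. By (1), both therefore imply $\rho(I\cup J)=n-L(K)$ and $u+v=n+1-L(K)$. Given this equation, $u\le n-L(\bar I)$ is equivalent to $v>L(J)$, and $v\le n-L(\bar J)$ is equivalent to $u>L(I)$. So (1) shows that the two sets of conditions coincide. □

*Proof of Theorem 7(b).* Check (2) and (6) directly. By (1), $g_x\le\rho$ means that

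$$\max_A\,[g_x(A)-U(A)]\le0\quad\text{and}\quad\max_A\,[g_x(A)-L(A)]\le n-L([p]).$$

For $z\in\{L,U\}$, the maximum of $g_x-z$ splits into the maximum of $\alpha(x(I))-z(I)$ over $I\subseteq I_x$ and that of $\beta(x(J))-z(J)$ over $J\subseteq J_x$.

If $I_x\neq\emptyset$, then $m\ge1$ and $\alpha=\max_u\alpha_u$. For fixed $u$, the function $\alpha_u(x(I))-z(I)$ is maximized by $\{j\in I_x:|x_j|/z_j>|\theta^u|\}$. So it suffices to sort $I_x$ by decreasing $|x_j|/z_j$ and try the initial segments. The set $J_x$ is handled in the same way. Each evaluation of $\alpha$ or $\beta$ is a binary search, and $p\le n$. □

*Proof of Theorem 2.* Fix disjoint $I,J$ and let $r=\rho(I\cup J)$. Since $m_I,q_J\le r$, the windows on $(I,J)$ correspond to the integers $u$ with $r+1-q_J\le u\le m_I$. Their number is

$$\max\{0,\ m_I+q_J-r\}.\tag{9}$$

So (c) ⇔ (d), and (d) ⇒ (a) by Theorem 1.

(a) ⇒ (b): Distinguishing the position of $m$ relative to $[\mu(I),\rho(I)]$ gives

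$$\theta_*(I)=T(\min\{\rho(I),m\})+T(\max\{\mu(I),m\})-T(m).$$

The first term is a convex nonincreasing function of the nondecreasing submodular function $\rho$. The second is a convex nondecreasing function of the nondecreasing supermodular function $\mu$. In each term, the increment caused by adding an element to $I$ is therefore nondecreasing in $I$. Hence $\theta_*$ is supermodular; for bounded shapes this is the result of [7]. The solution set of (2)–(3) is thus $B(f)$ for the submodular function $f(I)=T(n)-\theta_*(\bar I)$. Proposition 1(a) then also gives the assertion about vertices.

(b) ⇒ (c): Suppose that $m_I+q_J>\rho(I\cup J)$. A shape maximizing $y(J)$ shows that $\rho(I\cup J)\ge\mu(I)+\rho(J)$, so $\mu(I)<m_I$. By Lemma 1, some shape has $y(I)=m_I$. Hence the minimum of $x(I)$ over $P$ is $T(m_I)$. As $T$ is strictly decreasing on $[0,m]$, a partition attaining this minimum has $|\pi(I)|\ge m_I$. Symmetrically, a partition maximizing $x(J)$ has $|\pi(J)|\ge q_J$.

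Since $J\subseteq\bar I$, Proposition 1(a) shows that some vertex $\theta_\pi$ of the base polytope $P$ maximizes both $x(J)$ and $x(\bar I)$. It then minimizes $x(I)$, so $|\pi(I\cup J)|\ge m_I+q_J>\rho(I\cup J)$, which is impossible. □

The next lemma identifies the cells with sets of optimal sizes. Note that the conditions in (5) depend on $y$ only through $s(y)$.

**Lemma 5.** *Let $\theta$ be generic. A set $S$ is a cell of a chain $\mathcal I$ if and only if, for some positive weights $w_1,\dots,w_k$, it equals $\{s(y):y\text{ minimizes }\Phi\text{ over }\Gamma\}$.*

*Proof.* For real $\eta$, let $E(\eta)$ be the set of integers $e\in[0,n]$ that minimize $T(e)-\eta e$. With $\theta^0=-\infty$ and $\theta^{n+1}=\infty$, we have $E(\eta)=\{e:\theta^e\le\eta\le\theta^{e+1}\}$. So the sets $E(\eta)$ with $\eta<0$ are exactly the singletons and consecutive pairs in $[0,m]$. Those with $\eta>0$ are exactly the singletons and consecutive pairs in $[m,n]$. Finally, $E(0)=\{m\}$.

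Let $\lambda\in R^p$ have a constant value $\lambda(t)$ on each block $C_t$, and suppose that

$$\lambda(t+1)-\lambda(t)=w_t\eta_t\qquad(t=1,\dots,k).\tag{10}$$

Summation by parts gives, for $y\in B$,

$$\Phi(y)=\sum_tw_t\,[T(y(I_t))-\eta_ty(I_t)]-\lambda^Ty+n\lambda(k+1).$$

Consider the condition

$$y(I_t)\in E(\eta_t)\text{ for all }t,\quad\text{and }y\text{ maximizes }\lambda^Ty\text{ over }B.\tag{11}$$

It says that $y$ minimizes every term of the last display. Therefore, if some shape in $\Gamma$ satisfies (11), the minimizers of $\Phi$ over $\Gamma$ are exactly the shapes in $\Gamma$ that satisfy (11).

Let $S$ be a cell, given by a peeling with $h$ steps. Put $\lambda=-i$ on the blocks removed in step $i$, and $\lambda=-h-1$ on the remaining block, if there is one. Apart from $\emptyset$ and $[p]$, the upper level sets of $\lambda$ are the peeled sets. The difference $\lambda(t+1)-\lambda(t)$ is negative if $t$ is only left, positive if $t$ is only right, and zero if $t$ is both. In the last case $E_t=\{m\}$. So we can choose $\eta_t$, of the same sign as this difference, with $E(\eta_t)=E_t$, and then $w_t>0$ satisfying (10). By Proposition 1(b), the conditions in (5) are those in (11). As $S\ne\emptyset$, it has the asserted form.

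Conversely, let positive weights be given and let $y^*$ minimize $\Phi$ over $\Gamma$. Put $s_t=y^*(I_t)$, so that $0<s_1<\dots<s_k<n$. By Lemma 2(b), $y^*$ minimizes the convex function $\Phi$ over $B$. Hence there are subgradients $\eta_t\in[\theta^{s_t},\theta^{s_t+1}]$ of $T$ at $s_t$ such that $y^*$ minimizes $\sum_tw_t\eta_ty(I_t)$ over $B$. Define $\lambda$ by (10), with $\lambda(1)=0$. Then $y^*$ satisfies (11).

We have $\eta_1\le\dots\le\eta_k$, and $\eta_t=0$ forces $s_t=m$. So the sequence $\lambda(1),\dots,\lambda(k+1)$ first decreases strictly, then has at most one constant step, and then increases strictly; any of these phases may be absent. While at least two blocks remain, remove those on which $\lambda$ is largest. This is a peeling. Apart from $\emptyset$ and $[p]$, its peeled sets are the upper level sets of $\lambda$. Its left indices have $\eta_t\le0$ and its right indices have $\eta_t\ge0$. With $E_t=E(\eta_t)$, condition (11) becomes the condition in (5), so the minimizers of $\Phi$ give a cell. □

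*Proof of Theorem 3.* The nonempty faces of $P$ are the sets of minimizers of linear functions. By Lemmas 2(a) and 5, they are exactly the sets $F(\mathcal I,S)$, and (a) holds.

We claim that $\pi(I)$ is an initial segment for all $\pi\in\Pi(\mathcal I,S)$ only if $I\in\{I_0,\dots,I_{k+1}\}$. For any other $I$, some full chain contains $\mathcal I$ and omits $I$. Take $y\in\Gamma$ with $s(y)\in S$. The consecutive partition determined by $y$ and this full chain lies in $\Pi(\mathcal I,S)$, and its $\pi(I)$ is not an initial segment. This proves the claim.

By (a), $F(\mathcal I',S')\subseteq F(\mathcal I,S)$ is equivalent to $\Pi(\mathcal I',S')\subseteq\Pi(\mathcal I,S)$. By the claim, the latter is equivalent to the condition in (b). Injectivity of the map follows from (b).

For (c), let $V$ be the linear space parallel to $F=F(\mathcal I,S)$. Suppose that $i\ne j$ lie in one block, and exchange an element of $\pi_i$ with an element of $\pi_j$ in some $\pi\in\Pi(\mathcal I,S)$. The new partition is again in $\Pi(\mathcal I,S)$, and $\theta_\pi$ changes by a nonzero multiple of $e^i-e^j$. So $V$ contains all these differences. They span the kernel of $x\mapsto(x(I_1),\dots,x(I_k))$ within the hyperplane $x([p])=0$, which has dimension $p-1-k$.

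The image of $F$ under this map is the convex hull of the points $(T(s_1),\dots,T(s_k))$, $s\in S$. On each $\operatorname{conv}E_t$, the function $T$ agrees with an affine function of nonzero slope. Hence the image has dimension $\dim\operatorname{aff}S$, which proves (c).

The empty chain gives $\dim P=p-1$. Finally, the cells are defined in terms of $\Gamma$ and $m$ alone. □

*Proof of Theorem 4.* (a) By Theorem 3(c), the vertices correspond to full chains with one-point cells. For a full chain, $s(y)$ determines $y$, and $\Pi(\mathcal I,\{s(y)\})$ consists of one consecutive partition. If $\{s(y)\}$ is a cell, this partition is peelable. Conversely, if it is peelable, the choice $E_t=\{y(I_t)\}$ shows that $\{s(y)\}$ is a cell.

(b) For small $\varepsilon>0$, the numbers $\theta^i+\varepsilon i$ are generic and exactly $m$ of them are negative. They therefore have the same peelable partitions as $\theta$. Apply (a) and let $\varepsilon\to0$.

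(c) Fix a full chain and a peeling; there are at most $p!\,3^p$ choices. The equations $y(R)=\rho(R)$ determine the total size removed in each step, and the size of the remaining part, if any. Only a step that removes two parts leaves a free integer. If such a step removes the last two parts, this integer is determined by $y(I_a)=m$. There are at most $\lfloor(p-1)/2\rfloor$ other steps that remove two parts, which gives the first bound.

The shape $y$ of a peelable partition maximizes the function $\lambda$ built from its peeling in the proof of Lemma 5. No value occurs three times in this $\lambda$. For bounded shapes, two coordinates of $y$ that both lie strictly between their bounds must have equal coefficients, since otherwise moving one unit would increase $\lambda^Ty$. So at most two coordinates lie strictly between their bounds, and there are $O(n)$ possible shapes.

For the lower bounds, let $1\le d\le\lfloor(p-1)/2\rfloor$, let $h=\lfloor n/(2p)\rfloor\ge2$, and take a generic $\theta$ with $m=\lfloor n/2\rfloor$. Let $\Gamma$ consist of the shapes with

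$$y_t+y_{p+1-t}=h\quad(1\le t\le d),\qquad y_t=1\quad(d<t<p-d).$$

The coordinate $y_{p-d}$ is then constant. This set is polymatroidal, and for $d=1$ it is a set of bounded shapes. It has $(h-1)^d$ members.

Consider the chain $I_t=\{1,\dots,t\}$. Peel it by $d$ steps that remove two blocks, and then from the front until only $\{p-d\}$ remains. For every peeled set $R$, the value $y(R)$ is constant on $\Gamma$. The removed parts hold at most $(p-1)h\le\min\{m,n-m\}$ items. So all $(h-1)^d$ partitions aligned with this chain are peelable, and by (a) they give distinct vertices. Take $d=\lfloor(p-1)/2\rfloor$ and $d=1$, respectively. □

*Proof of Theorem 5.* (a) For generic $\theta$, the function $T$ has a unique minimizer $s$ on $[\mu(I),\rho(I)]$, and $s$ is an integer. By Lemmas 1 and 2, inequality (3) for $I$ defines the face $F((I),\{s\})$. By Theorem 3(c), this face has dimension $p-2$.

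Now let $(I,J,u,v)$ be a window and put $r=\rho(I\cup J)$. The sets $I$ and $J$ are nonempty. So is $K=\overline{I\cup J}$, because $r<u+v\le n$. The coefficients of (4) are negative on $I$, zero on $K$ and positive on $J$. Hence the face that it defines, if nonempty, has the chain $\mathcal I=(I,I\cup K)$. By Lemma 3, (4) is tight at $\theta_\pi$ exactly when $\pi$ is aligned with $\mathcal I$ and its shape satisfies

$$(y(I),y(J))\in\{(u,v-1),\ (u-1,v)\}.$$

Both pairs occur in $\Gamma$. Indeed, by Proposition 1(a), on the face $y(I\cup J)=r$ of $B$ the value $y(I)$ ranges over $[r-\rho(J),\rho(I)]$. This interval contains $u-1=r-v$ and $u$, and Lemma 1 supplies integer points. So the face is $F(\mathcal I,S)$ with $S=\{(u,n-v+1),(u-1,n-v)\}$, and its dimension is $p-1-2+1=p-2$.

Different inequalities give different pairs $(\mathcal I,S)$, and hence different facets.

(b) The formula for $W$ is (9). A term can be positive only if $I$, $J$ and $K=\overline{I\cup J}$ are all nonempty. There are $3^p-3\cdot2^p+3$ such ordered triples. Put $\nu=\mu(I)+\mu(J)+\mu(K)\le n$. The term of $(I,J)$ is at most $n-\rho(I\cup J)=\mu(K)$. Since $\mu$ is superadditive on disjoint sets, the term is also at most

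$$\rho(I)+\rho(J)-\rho(I\cup J)=n-\mu(J\cup K)-\mu(I\cup K)+\mu(K)\le n-\nu.$$

The six orderings of $\{I,J,K\}$ thus contribute at most $\min\{2\nu,\,6(n-\nu)\}\le3n/2$ in total. This proves the bound.

(c) Take $L_j=3n/(4p)$ and $U_j=n$ for all $j$, and a generic $\theta$ with $m=q=n/2$. Then $\rho(I)=n/4+3n|I|/(4p)$ for $I\neq\emptyset$. For nonempty disjoint $I$ and $J$,

$$m_I+q_J-\rho(I\cup J)=\frac n4-\frac{3n}4\left[\Big(\frac{|I|}p-\frac13\Big)^++\Big(\frac{|J|}p-\frac13\Big)^+\right].$$

For $p=3$ this equals $n/4$ on all six triples. As $p\to\infty$, the law of large numbers shows that $|I|/p$ and $|J|/p$ are $1/3+o(1)$ for all but a vanishing fraction of the triples. □

*Proof of Theorem 6.* Whenever $\rho$ is submodular, put $\Gamma'=B\cap Z^p$. This is a polymatroidal set of shapes that contains $\Gamma$ and has the same function $\rho$. By Theorem 1, $P^{\Gamma'}$ is the solution set of (2)–(4).

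(b) ⇒ (a): As noted in the proof of Theorem 4(c), the shape of a peelable $\Gamma'$-partition maximizes a linear function in which no value occurs three times. So this shape is in $\Gamma$, and Theorem 4(b) gives $P^{\Gamma'}=P^\Gamma$.

(a) ⇒ (b): First take $\theta^i=i$. Then there are no windows, and $\theta_*(I)=T(\mu(I))$. Fix a full chain and a vector $c$ with that chain. Let $\theta_\pi$ be a vertex of $P^\Gamma$ minimizing $c^Tx$, where $\pi$ is a $\Gamma$-partition with shape $y$. By Lemma 2(a), $\pi$ is aligned with the chain.

If (3) is tight for $I$ at $\theta_\pi$, then $\pi(I)=\{1,\dots,\mu(I)\}$, so $I$ belongs to the chain and $y(I)=\mu(I)$. At a vertex of the solution set of (2)–(3), at least $p-1$ inequalities are tight. Hence $y(I_t)=\mu(I_t)$ for all $t$.

Passing to complements, we see that for every full chain some shape in $\Gamma$ attains $\rho$ on all its members. For a full chain through $I\cap J$ and $I\cup J$, such a shape gives

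$$\rho(I\cap J)+\rho(I\cup J)=y(I)+y(J)\le\rho(I)+\rho(J).$$

So $\rho$ is submodular, and (a) implies that $P^\Gamma=P^{\Gamma'}$ for every $\theta$.

Now let $y\in\Gamma'$ maximize $\lambda^Ty$ over $B$, where no value occurs three times in $\lambda$. Arrange $[p]$ in a row by going through the values of $\lambda$ in decreasing order. For each value, put one coordinate with that value in the first free place and the other, if there is one, in the last free place. This defines a full chain and a peeling whose peeled sets are upper level sets of $\lambda$.

Suppose that the peeling removes $a$ blocks from the front, and choose a generic $\theta$ with $m=y(I_a)$. By Proposition 1(b), the consecutive partition $\pi$ determined by $y$ and this chain is peelable for $\Gamma'$. So $\theta_\pi$ is a vertex of $P^{\Gamma'}=P^\Gamma$, and it equals $\theta_{\pi'}$ for some $\Gamma$-partition $\pi'$. Theorem 3(a), applied to $\Gamma'$, gives $\pi'=\pi$. Hence $y\in\Gamma$.

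Finally, every vertex of $B$ maximizes a linear function with distinct coefficients, so (b) implies $\operatorname{conv}\Gamma=B$. If $\Gamma$ contains all integer points of its convex hull, it is therefore polymatroidal. The converse is Theorem 1. □

## References

1. Barnes, E.R., Hoffman, A.J., Rothblum, U.G. (1992): Optimal partitions having disjoint convex and conic hulls. Math. Program. **54**, 69–86
2. Borgwardt, S., Happach, F. (2019): Good clusterings have large volume. Oper. Res. **67**, 215–231; arXiv:1706.08996
3. Edmonds, J. (1970): Submodular functions, matroids, and certain polyhedra. In: Combinatorial Structures and their Applications, pp. 69–87. Gordon and Breach, New York
4. Frank, A. (1982): An algorithm for submodular functions on graphs. Ann. Discrete Math. **16**, 97–120
5. Fujishige, S. (2005): Submodular Functions and Optimization, 2nd edn. Elsevier, Amsterdam
6. Gao, B., Hwang, F.K., Li, W.-C.W., Rothblum, U.G. (1999): Partition polytopes over 1-dimensional points. Math. Program. **85**, 335–362
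7. Hwang, F.K., Liao, M.M., Chen, C.Y. (2000): Supermodularity of various partition problems. J. Global Optim. **18**, 275–282
8. Hwang, F.K., Onn, S., Rothblum, U.G. (1998): Representations and characterizations of vertices of bounded-shape partition polytopes. Linear Algebra Appl. **278**, 263–284
9. Hwang, F.K., Onn, S., Rothblum, U.G. (1999): A polynomial time algorithm for shaped partition problems. SIAM J. Optim. **10**, 70–81
10. Hwang, F.K., Onn, S., Rothblum, U.G. (2000): Explicit solution of partitioning problems over a 1-dimensional parameter space. Naval Res. Logist. **47**, 531–540
11. Hwang, F.K., Rothblum, U.G. (2012): Partitions: Optimality and Clustering. Vol. I: Single-Parameter. World Scientific, Singapore
12. Murota, K. (2003): Discrete Convex Analysis. SIAM, Philadelphia
13. Rado, R. (1952): An inequality. J. Lond. Math. Soc. **27**, 1–6
14. Schrijver, A. (2003): Combinatorial Optimization: Polyhedra and Efficiency. Springer, Berlin
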